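# How Often Do Potentials Certify a Balanced Min Cost Flow?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Reduced cost optimality is sufficient, but not necessary, for a balanced flow on a skew symmetric network to have minimum cost. We ask for how many demand vectors it holds at the optimum. For generic convex costs their number is independent of the costs. On the complete graph with unit capacities it is a fraction $(1.455\ldots+o(1))\,n^{-1/8}$ of the feasible demands. For generic discretizations of smooth costs with positive curvature, and large flows away from the capacity bounds, we give an exact formula for the limiting fraction on every connected non-bipartite graph. This fraction is $O(n^{-1/4}\log^{3/2}n)$ whenever the graph, weighted by the inverse curvatures, is a two-sided expander with comparable degrees. The exponent $1/4$ is attained by random regular graphs with equal curvatures. For complete graphs with comparable curvatures we also determine the leading constant.

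**Keywords:** Matching; Skew Symmetric Network; Convex Cost Function; Potential; Random Walk

## 1. Introduction

Matching problems with prescribed degrees can be written as balanced flow problems on skew symmetric networks [1,2]. Soller [3] proposed a capacity scaling algorithm for such problems with convex costs. Its correctness proof maintains a vertex potential with nonnegative reduced costs through the last phase. For ordinary flows such a potential always exists at the optimum. For balanced flows it need not exist, since the dual problem also has variables for odd sets [4]. The argument of [3] can therefore apply only to some demands. These are also the demands for which an ordinary flow relaxation, the first step of Anstee's method [5], already attains the optimal value.

In this paper we fix the network and the costs and ask how large this set of demands is. For generic costs we count it exactly. For smooth costs and large interior flows we express its density through spanning subgraphs with one odd cycle in each component, and we estimate that density on expanders.

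The closest work concerns existence and counting. Gomory [6] related integrality for a fixed optimal basis to its determinant. Baldwin and Klemperer [7] decided whether equilibrium prices exist for all supplies by counting intersections in price space. Stanley [8] counted degree sequences. Liber [9] proved that a graph has at least as many subgraph degree sequences as odd pseudoforests, and our first theorem identifies the difference with a set of demands.

Random costs with unit demands were studied by the replica method in [10]. For the related stable roommates problem, Mertens [11] conjectured a solvability probability of order $n^{-1/4}$, and the bounds $\Omega(n^{-1/2})$ and $n^{-1/17}$ were proved in [12] and [13]. We make no claim about these two models. Our costs are deterministic and our graphs may be sparse, and we know of no earlier estimate of the density in this setting.

Section 2 fixes the notation, and Section 3 counts the demands that admit a potential. Section 4 derives the density formula. Section 5 translates it into a statement about random walks, which we apply to expanders in Section 6 and to complete graphs in Section 7. Section 8 lists what remains open, and Section 9 concludes.

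## 2. Skew Symmetric Networks and Potentials

Throughout, $G=(V,E)$ is a simple, connected, non-bipartite graph with $n$ vertices and incidence matrix $A\in\{0,1\}^{V\times E}$.

**Definition: network of a demand**

The network of a demand $b\in\mathbb Z^V$ has a source, a drain and two copies $i,i'$ of each vertex. The edges from the source to $i$ and from $i'$ to the drain have capacity $b_i$ and cost zero. Each $e=ij\in E$ gives two edges $(ij')$ and $(ji')$ with integer capacity $u_e\ge1$ and cost function $C_e$. A balanced flow has the same integer value $x_e$ on both.

We consider balanced flows that saturate the source edges, and call $b$ *feasible* if one exists. The problem is thus

$$\min\sum_e C_e(x_e),\qquad Ax=b,\quad 0\le x\le u,\quad x\text{ integer}.\tag{1}$$

We assume that the marginal costs $c_e(r)=C_e(r+1)-C_e(r)$, $0\le r<u_e$, are strictly increasing. This is no restriction if $u_e=1$. We put $c_e(-1)=-\infty$ and $c_e(u_e)=\infty$. The *relaxation* of (1) allows real $x$ and interpolates each $C_e$ linearly.

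**Definition: priced demand**

A feasible demand is *priced* if there are a flow $x$ feasible for (1) and a potential $\varphi$ such that all edges of the residual network have nonnegative reduced marginal cost.

**Definition: tight edges, generic costs**

For $y\in\mathbb R^V$ and $e=ij$ let

$$X_e(y)=\begin{cases}[r,r+1]&\text{if }y_i+y_j=c_e(r),\\ \{r\}&\text{if }c_e(r-1)<y_i+y_j<c_e(r),\end{cases}$$

and let $X(y)=\prod_eX_e(y)$. In the first case $e$ is *tight*. The costs are *generic* if, for every $y$, the tight edges give linearly independent columns of $A$.

Genericity excludes only finitely many hyperplanes in the space of marginal costs.

**Lemma 1:**

A flow $x$ feasible for (1) has a potential as above if and only if $x\in X(y)$ for some $y$. This holds if and only if $x$ is optimal for the relaxation. For generic costs the relaxation has at most one optimum for every real $b$.

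**Proof:**

The conditions for $(ij')$ and its backward edge are

$$c_e(x_e-1)\le\varphi(j')-\varphi(i)\le c_e(x_e).$$

Averaging with the conditions for $(ji')$ gives $x\in X(y)$ for $y_i=(\varphi(i')-\varphi(i))/2$. Conversely, put $\varphi(i')=y_i$ and $\varphi(i)=-y_i$, and make $\varphi$ small at the source and large at the drain.

By linear programming duality, a feasible real $x$ is optimal exactly if it lies in some $X(y)$, and then all optima lie in this $X(y)$. They agree on the edges that are not tight. For generic costs $Ax=b$ determines the remaining values. ∎

For example, join two triangles by a bridge, with unit capacities and $b=1$. Let the bridge cost 2 and the other edges cost 1. The only solution of (1) costs 4, while the value $1/2$ on all triangle edges costs 3. This demand is not priced.

We use the following standard facts [14]. An edge set $F$ is linearly independent exactly if it is an *odd pseudoforest*, meaning that each component is a tree or has a single cycle, which is odd. Let $k(F)$ be its number of cycles. In a *basis* $B$ every component of $(V,B)$ has a cycle, and $|\det A_B|=2^{k(B)}$. The lattice $\Lambda=A\mathbb Z^E$ consists of the integer vectors with even sum.

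## 3. Counting Priced Demands

**Theorem 1: independence of the costs**

For generic costs the number of priced demands is $\sum_F\prod_{e\in F}u_e$, where $F$ runs over the odd pseudoforests of $G$.

**Proof:**

Consider the hyperplanes $y_i+y_j=c_e(r)$. On each open region of this arrangement $X(y)$ is a single integer vector, and different regions give different vectors. Conversely, let $x\in X(y)$ be integer. Since the tight edges are independent, we can move $y$ slightly to the side of each tight hyperplane prescribed by $x$. Hence $x$ belongs to a region. By the uniqueness in Lemma 1, regions correspond bijectively to priced demands.

The number of regions is $\sum_S(-1)^{|S|-\operatorname{rank}S}$, summed over the sets $S$ of hyperplanes with a common point [15]. By genericity these sets consist of one hyperplane for each edge of an odd pseudoforest. Each contributes 1. ∎

**Corollary 1: unit capacities**

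For $G=K_n$, $u=1$ and any generic costs, the fraction of feasible demands that are priced is

$$\left(2^{7/8}e^{1/2}\,\frac{\Gamma(1/4)}{\Gamma(1/8)}+o(1)\right)n^{-1/8}.$$

**Proof:**

Put $F_\theta(n)=\sum_F\theta^{k(F)}$. There are $F_1(n)$ priced demands. By [8] there are $\sum_F\max\{1,2^{k(F)-1}\}=(F_2(n)+F_0(n))/2$ feasible demands.

Let $Y=ze^Y$ be the exponential generating function of rooted trees. Then

$$\sum_nF_\theta(n)\frac{z^n}{n!}=e^{Y-Y^2/2-\theta Y/2}\left(\frac{1+Y}{1-Y}\right)^{\theta/4}.$$

Since $1-Y\sim\sqrt{2(1-ez)}$, singularity analysis [16, Ch. VI] gives, for $\theta>0$,

$$F_\theta(n)\sim n!\,e^n\,\frac{e^{(1-\theta)/2}\,2^{\theta/8}}{\Gamma(\theta/8)}\,n^{\theta/8-1}.$$

The number of forests $F_0(n)=O(n^{n-2})$ is negligible, so the fraction is asymptotic to $2F_1(n)/F_2(n)$. ∎

## 4. Smooth Convex Costs

Theorem 1 counts all demands together. We now look near one operating point and let the flow unit become small, as it does in capacity scaling.

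Fix positive integers $\bar u_e$ and functions $f_e\in C^2[0,\bar u_e]$ with $f_e''>0$. For each $N$ take capacities $N\bar u_e$ and generic costs with

$$\max_{e,r}\,|c_e(r)-f_e'(r/N)|\to0\qquad(N\to\infty).\tag{2}$$

An example is $C_e(r)=Nf_e(r/N)$ with a small generic perturbation.

Let $\xi^\circ$ minimize $\sum f_e(\xi_e)$ subject to $A\xi=\beta^\circ$, and assume $0<\xi_e^\circ<\bar u_e$ for all $e$. The *weights* are the inverse curvatures $w_e=1/f_e''(\xi_e^\circ)$. We write $w(B)=\prod_{e\in B}w_e$.

**Theorem 2: density formula**

Let $U$ be the cube of radius $\varepsilon$ around $\beta^\circ$. For small $\varepsilon$ and large $N$, all demands in $\Lambda\cap NU$ are feasible. If first $N\to\infty$ and then $\varepsilon\to0$, the fraction of them that are priced tends to

$$\rho=\rho(G,w)=\frac{2\sum_B2^{k(B)}w(B)}{\sum_B4^{k(B)}w(B)},\tag{3}$$

where $B$ runs over the bases.

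**Proof:**

Let $\xi_e(y)$ minimize $f_e(\xi)-(y_i+y_j)\xi$ on $[0,\bar u_e]$, and put $\beta(y)=A\xi(y)$. There is a $y^\circ$ with $\xi(y^\circ)=\xi^\circ$. Near $y^\circ$ the Jacobian of $\beta$ is

$$Q(y)=A\operatorname{diag}(w_y)A^{\mathsf T},\qquad (w_y)_e=1/f_e''(\xi_e(y)).$$

By the Cauchy–Binet formula, $\det Q(y)=\sum_B4^{k(B)}w_y(B)>0$. So for small $\varepsilon$, the map $\beta$ is a diffeomorphism from a neighbourhood of $y^\circ$ onto a neighbourhood of $U$. These points have no other preimages. Indeed, $\xi(y)$ is the unique optimum for the demand $\beta(y)$, and an interior $\xi(y)$ determines $A^{\mathsf T}y$ and hence $y$.

For $b=N\beta(y)\in\Lambda\cap NU$, the vector $b-A\lfloor N\xi(y)\rfloor$ is bounded and lies in $A\mathbb Z^E$. A bounded correction of $\lfloor N\xi(y)\rfloor$ therefore shows that $b$ is feasible for large $N$.

Call $y$ a *corner* if its tight edges form a basis $B$, and call the parallelepiped $AX(y)$ its *tile*. The tiles subdivide the set of demands feasible for the relaxation, in the manner of [17]. They cover this set, because the finitely many other sets $AX(y)$ have lower dimension. Their interiors are disjoint, because at an interior point the fractional coordinates of the unique optimum determine $B$ and $y$.

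Fix a direction $\zeta$ parallel to no facet of a tile. Assign $b$ to the tile containing $b+\delta\zeta$ for all small $\delta>0$. The points assigned to a tile form a half-open parallelepiped, which is a fundamental domain of $A_B\mathbb Z^B$. Exactly one of them comes from an integer point of $X(y)$. By Lemma 1, each tile is thus assigned exactly one priced demand.

By (2) and $f_e''>0$, every $x\in X(y)$ satisfies $x/N=\xi(y)+o(1)$, uniformly in $y$. Hence the tile of $y$ lies within $o(N)$ of $N\beta(y)$. It suffices to count the corners with $\beta(y)\in U$, and to apply the same count to slightly smaller and larger cubes.

A corner with basis $B$ is given by integers $(r_e)_{e\in B}$ through $A_B^{\mathsf T}y=(c_e(r_e))_{e\in B}$. Outside an $o(1)$-neighbourhood of the boundary, $\beta(y)\in U$ is equivalent to $r/N\in\xi_B(\beta^{-1}U)$. The map $\xi_B$ is a diffeomorphism near $y^\circ$, and its Jacobian determinant has absolute value $2^{k(B)}w_y(B)$. So the number of these corners is

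$$(1+o(1))\,N^n\int_U\frac{2^{k(B)}w_y(B)}{\det Q(y)}\,d\beta .$$

We sum over $B$, divide by $|\Lambda\cap NU|\sim N^n\operatorname{vol}(U)/2$, and let $\varepsilon\to0$. ∎

In particular, $\rho=1$ exactly if $G$ has no two vertex-disjoint odd cycles. For $K_6$ with equal weights, $\rho=127/128$. From now on we study the number (3) for large graphs, so that $n\to\infty$ is taken after the limits of Theorem 2.

## 5. Random Walks and Odd Cycles

The denominator of (3) is a determinant. To handle the numerator we expand both in closed walks.

Put $d_i=\sum_jw_{ij}$ and $P(i,j)=w_{ij}/d_i$. The random walk $(X_s)$ with transition matrix $P$ has stationary distribution $\mu_i=d_i/\sum_jd_j$ and eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. We define

$$D=\prod_{j\ge2}\frac{1-\lambda_j}{1+\lambda_j}.\tag{4}$$

The *weight* $P(\omega)$ of a walk or oriented cycle $\omega$ is the product of its transition probabilities, and $|\omega|$ is its length. Oriented cycles include those of length two. Closed walks have a marked starting point.

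**Definition: loop erasure**

Following a walk, we keep a simple path from its start to its current vertex. A step to a vertex outside the path appends that vertex. A step onto the path closes a cycle, which is erased. Let $o(\omega)$ be the number of odd cycles erased along $\omega$, and let $T$ be the time at which the first one is erased.

Suppose that $T=s$, and let $r$ be the time at which $X_s$ was last appended. The steps from $r$ to $s$ make up exactly the cycles erased in that period. Therefore

$$X_r,\dots,X_s\ \text{ is a closed walk of odd length with }o=1.\tag{5}$$

**Definition: cycle polynomial**

For $W\subseteq V$, $0\le t\le1$ and $|\alpha|\le1$ let

$$Z_\alpha(W,t)=\sum_{\mathcal C}\prod_{C\in\mathcal C}\bigl(-\alpha_C\,t^{|C|}P(C)\bigr).$$

Here $\mathcal C$ runs over the families of vertex-disjoint oriented cycles in $W$. We put $\alpha_C=\alpha$ for odd $C$ and $\alpha_C=1$ for even $C$. We abbreviate $Z_\alpha=Z_\alpha(V,1)$.

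**Lemma 2:**

i) $Z_{-1}(W,t)=\det(I+tP_W)$, where $P_W$ is the principal submatrix on $W$.

ii) Let each $i\in W$ independently point to $j$ with probability $tP(i,j)$, and nowhere with probability $1-t$. If $k$ is the number of odd cycles of this random map, then

$$Z_\alpha(W,t)=\mathbb E\bigl[(1-\alpha)^k\,\mathbf 1\{\text{no even cycle}\}\bigr].$$

iii) For $t<1$, summing over the closed walks of positive length,

$$-\log Z_\alpha(V,t)=\sum_\omega\alpha^{o(\omega)}\,\frac{t^{|\omega|}P(\omega)}{|\omega|}.\tag{6}$$

**Proof:**

Part i) is the expansion of the determinant. Part ii) follows by expanding the product of $1-\alpha_C$ over the cycles of the map.

For iii) we use Viennot's identity for heaps of cycles [18] (see also [19, Section 5]). It states that, as formal power series,

$$\frac{Z_\alpha(V\setminus\{i\},t)}{Z_\alpha(V,t)}-1=\sum_{\omega\text{ closed at }i}\alpha^{o(\omega)}t^{|\omega|}P(\omega).$$

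The sum of the left sides over $i$ is $-t\,\partial_t\log Z_\alpha(V,t)$. Integration gives (6). The series converges for $t<1$ because $\operatorname{tr}P^\ell\le n$. ∎

Let $\mathbf B$ and $\mathbf B'$ be random bases with probabilities proportional to $4^{k(B)}w(B)$ and $2^{k(B)}w(B)$. The first is a determinantal cycle-rooted spanning forest in the sense of Kenyon [20]. For $W=V$ and $t=1$, each basis corresponds to $2^{k(B)}$ maps without even cycles. Hence, with $R(W,t)=Z_0(W,t)/Z_{-1}(W,t)$,

$$\frac{Z_\alpha}{Z_{-1}}=\mathbb E\left(\frac{1-\alpha}{2}\right)^{k(\mathbf B)},\qquad \rho=2R(V,1).\tag{7}$$

**Lemma 3: monotonicity**

$R(W,t)$ is at most 1 and is nonincreasing in $W$ and in $t$. Moreover,

$$\mathbb E\,k(\mathbf B')\le\log_2(2/\rho),\qquad \mathbb E\,k(\mathbf B)\le2\log_2(2/\rho).\tag{8}$$

**Proof:**

We have $R(W,0)=1$, so let $t>0$. Take the rows in $W$ of $M=A\operatorname{diag}(\sqrt w)$. For each $i\in W$ add a column whose only entry is $\sqrt{(1/t-1)d_i}$, in row $i$. Choose a column basis with probability proportional to its squared determinant.

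Each component of such a basis is either a tree with one single-entry column or has one odd cycle. Direct every component towards that column or cycle. A basis with $k$ cycles then gives $2^k$ of the maps in Lemma 2 ii), and its squared determinant is proportional to $4^k$ times the probability of each. Thus $R(W,t)=\mathbb E\,2^{-k}$, where $k$ is the number of cycles of $G$ among the chosen edges.

The chosen edges form a determinantal process on $E$. Its kernel has the quadratic form

$$z\mapsto\max_{\operatorname{supp}y\subseteq W}\Bigl(2y^{\mathsf T}Mz-\|M^{\mathsf T}y\|^2-(1/t-1)\sum_id_iy_i^2\Bigr),$$

which increases with $W$ and $t$. If two kernels satisfy $0\preceq K_1\preceq K_2\preceq I$, then the process of $K_2$ stochastically dominates that of $K_1$ [21, Theorem 2.9]. The number of cycles in an edge set is an increasing function, so the monotonicity follows.

The first bound in (8) is Jensen's inequality applied to $2/\rho=\mathbb E\,2^{k(\mathbf B')}$. Summing over odd oriented cycles, Lemma 2 ii) gives

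$$\mathbb E\,k(\mathbf B')=\sum_CP(C)\frac{Z_0(V\setminus C,1)}{Z_0},\qquad \mathbb E\,k(\mathbf B)=2\sum_CP(C)\frac{Z_{-1}(V\setminus C,1)}{Z_{-1}}.\tag{9}$$

Since $R(V\setminus C,1)\ge R(V,1)$, the second expectation is at most twice the first. ∎

For even $\ell$, let $a_\ell$ and $m_\ell$ be the total weights of the closed walks of length $\ell$ with $o=0$ and with $o\ge1$. Thus $a_\ell+m_\ell=\operatorname{tr}P^\ell$. A closed walk has $o(\omega)\equiv|\omega|\pmod 2$, so (6) gives

$$\log R(V,t)=\sum_{\ell\ge1}\frac{(-t)^\ell\operatorname{tr}P^\ell}{\ell}-\sum_{\ell\text{ even}}\frac{a_\ell t^\ell}{\ell}.\tag{10}$$

By (5), the closed walks of even length $\ell$ with one prescribed value of $T\le\ell$ have total weight at most

$$\eta_\ell=\sum_{j<\ell\text{ odd}}\ \sum_iP^j(i,i)P^{\ell-j}(i,i).\tag{11}$$

In particular $m_\ell\le\ell\eta_\ell$.

## 6. Expanding Networks

**Definition: expander**

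The weighted graph $(G,w)$ is a $(K,\gamma)$-*expander* if $1/(Kn)\le\mu_i\le K/n$ for all $i$, and $|\lambda_j|\le1-\gamma$ for all $j\ge2$.

In this section $K\ge1$ and $\gamma>0$ are fixed, and implied constants may depend on them. Both $|P^\ell(i,j)/\mu_j-1|$ and $|\operatorname{tr}P^\ell-1|$ are at most $Kn(1-\gamma)^\ell$. So there is an integer $\tau=\Theta(\log n)$ with

$$\left|\frac{P^\ell(i,j)}{\mu_j}-1\right|\le\frac1n\quad(\ell\ge\tau),\qquad\sum_{\ell\ge\tau}|\operatorname{tr}P^\ell-1|\le\frac1n.\tag{12}$$

**Theorem 3: the exponent 1/4**

Every $(K,\gamma)$-expander satisfies

i) $\rho=O(n^{-1/4}\log^{3/2}n)$,

ii) $\rho^2\log(2/\rho)=\Omega\bigl(D/\sqrt{n\log n}\bigr)$.

In particular, $\rho=n^{-1/4+o(1)}$ whenever $D\ge n^{-o(1)}$.

**Proof of i):**

We may assume that $n$ is large and $\rho\ge n^{-1/4}$. By Lemma 3,

$$\mathbb E\,k(\mathbf B')=O(\log n),\qquad -O(\log n)\le\log R(V,t)\le0\quad(0\le t\le1).\tag{13}$$

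We first show that short odd returns are rare. Differentiating (6) at $\alpha=0$ and letting $t\to1$ gives

$$\mathbb E\,k(\mathbf B')=\sum_{o(\omega)=1}\frac{P(\omega)}{|\omega|}.$$

For the stationary walk, (5) and a union bound over $r$ therefore give

$$\Pr(T\le\tau)\le\tau\,\frac Kn\sum_{o(\omega)=1,\ |\omega|\le\tau}P(\omega)\le\frac{K\tau^2}{n}\,\mathbb E\,k(\mathbf B').$$

A return to the start at an odd time $j$ forces $T\le j$. Hence

$$h:=\sum_{j\le\tau\text{ odd}}\sum_i\mu_iP^j(i,i)\le\tau\Pr(T\le\tau)=O\!\left(\frac{\log^4n}{n}\right).$$

Let $\ell>2\tau$. In (11) at least one of the odd numbers $j$ and $\ell-j$ exceeds $\tau$. So (12) gives $\eta_\ell\le4h+4K\ell/n$, and

$$\sum_{\substack{2\tau<\ell\le\sqrt n\\ \ell\text{ even}}}\frac{m_\ell}{\ell}=O(1).\tag{14}$$

Now let $S(t)$ be the polynomial formed by the terms of (10) of degree at most $2\tau$, and put

$$H(t)=\sum_{\ell>2\tau\text{ even}}\frac{a_\ell t^\ell}{\ell}.$$

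By (12), the remaining terms of (10) differ by $O(1)$ from a bounded alternating series. Thus

$$\log R(V,t)=S(t)-H(t)+O(1)\tag{15}$$

uniformly for $t<1$, and also for $t=1$ by monotone convergence. From (12), (14) and $a_\ell\le\operatorname{tr}P^\ell$ we obtain

$$H(1)\ge\frac12\log\frac{\sqrt n}{\tau}-O(1),\qquad H(t)\le\frac12\log\frac1{\tau(1-t)}+O(1)\quad\left(1-\frac1\tau\le t<1\right).\tag{16}$$

It remains to bound $S(1)$. Since $H$ is nonnegative and increasing, (13), (15) and (16) give $|S|=O(\log n)$ on $[0,1-1/n]$. Markov's inequality for polynomials gives $\max|S'|\le8\tau^2\max|S|$, with both maxima over $[0,1]$. As $8\tau^2/n\to0$, we get $\max|S|=O(\log n)$ and then $\max|S'|=O(\log^3n)$.

For $t_0=1-(\log n)^{-3}$ it follows that

$$S(1)\le S(t_0)+O(1)\le H(t_0)+O(1)\le\frac12\log\frac{\log^3n}{\tau}+O(1).$$

With (15) and (16) this gives $\log\rho\le\frac12\log(\log^3n/\sqrt n)+O(1)$.

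**Proof of ii):**

Since $\alpha^o+(-\alpha)^o\ge0$, (6) implies $Z_0^2\ge Z_\alpha Z_{-\alpha}$. Write $k=k(\mathbf B)\ge1$ and $z=1/(1+\mathbb Ek)$, and take $\alpha=1-2z$. By (7) and Jensen's inequality,

$$\left(\frac\rho2\right)^2\ge\mathbb E z^k\cdot\mathbb E(1-z)^k\ge z\Pr(k=1)(1-z)^{\mathbb Ek}\ge\frac{\Pr(k=1)}{e\,(1+\mathbb Ek)}.$$

In view of (8), it suffices to show that $\Pr(k=1)=\Omega(D/\sqrt{n\tau})$.

Choose a spanning tree $\mathcal T$ with probability proportional to $w(\mathcal T)$, and independently an edge $ij$ with probability proportional to $w_{ij}$. Put $L=1+\operatorname{dist}_{\mathcal T}(i,j)$. If $L$ is odd, then $\mathcal T+ij$ is a connected basis. Each connected basis arises once for each edge of its cycle. The matrix-tree theorem and the Cauchy–Binet formula give

$$\sum_{\mathcal T}w(\mathcal T)\cdot\sum_id_i=\prod_id_i\prod_{j\ge2}(1-\lambda_j),\qquad\sum_B4^{k(B)}w(B)=2\prod_id_i\prod_{j\ge2}(1+\lambda_j).$$

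Using the Cauchy–Schwarz inequality in the last step, we obtain

$$\Pr(k=1)=D\cdot\mathbb E\,\frac{\mathbf 1\{L\text{ odd}\}}{L}\ge D\,\frac{\Pr(L\text{ odd})^2}{\mathbb EL}.\tag{17}$$

Let $\chi\in\{\pm1\}^V$ be a proper colouring of $\mathcal T$. Then $L$ is odd exactly if $\chi_i=\chi_j$. Since $\lambda_n\ge-1+\gamma$, we have $\sum_{ij\in E}w_{ij}(\chi_i+\chi_j)^2\ge\gamma\sum_id_i$. Thus $\Pr(L\text{ odd})\ge\gamma/2$.

To bound $\mathbb EL$, start the walk at any vertex $i$. The loop-erased path at time $s$ is the path from $i$ to $X_s$ in the tree of last exits. By the Markov chain tree theorem [22], this tree and its root converge in law, as $s\to\infty$, to $\mathcal T$ and an independent vertex with law $\mu$.

Suppose the path has more than $2r$ vertices at time $s$. It gains at most one vertex per step. So during $(s-r,s]$ the walk has avoided the first $r$ vertices of the path at time $s-r$. Looking at every $\tau$-th step, we see that this has probability at most

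$$\left(1-\frac r{2Kn}\right)^{\lfloor r/\tau\rfloor}.$$

Summing over $r$, the expected length is $O(\sqrt{n\tau})$. The triangle inequality through the random root gives $\mathbb EL=O(\sqrt{n\tau})$, and (17) completes the proof. ∎

The lower bound $n^{-1/4-o(1)}$ needs some hypothesis beyond expansion. Indeed, $Z_0(V\setminus C,1)\ge Z_0$, so (8) and (9) give $\log_2(2/\rho)\ge\sum_{C\text{ odd}}P(C)$. With bounded degrees, equal weights and linearly many triangles, $\rho$ is therefore exponentially small.

**Corollary 2: sparse networks**

Fix $d\ge3$. A uniformly random $d$-regular graph with equal weights has $\rho=n^{-1/4+o(1)}$ with probability tending to 1.

**Proof:**

With probability tending to 1, we have $\max_{j\ge2}|\lambda_j|\le2\sqrt{d-1}/d+o(1)$ [23]. The graph is then an expander, and we only need to bound $D$.

Let $q=d-1$ and let $J$ be the non-backtracking matrix. Its eigenvalues are $\pm1$ with equal multiplicities, together with the roots $\nu,\nu'$ of $\nu^2-d\lambda_j\nu+q=0$ for each $j$ [24]. For $j=1$ these roots are $q$ and $1$. For $j\ge2$ the ratio $|\nu|/q$ is bounded away from 1. As $(1\mp\nu/q)(1\mp\nu'/q)=(d/q)(1\mp\lambda_j)$, we get

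$$-\frac12\log D=\sum_{\ell\text{ odd}}\frac{\operatorname{tr}J^\ell-q^\ell-1}{\ell q^\ell}\le1+\sum_{\ell\le\ell_0}\frac{\operatorname{tr}J^\ell}{\ell q^\ell}$$

for some deterministic $\ell_0=O(\log n)$.

Following [25], expose the configuration model along each of the $O(nq^\ell)$ non-backtracking walks of length $\ell\le\ell_0$. The probability that two newly exposed edges lead to visited vertices is $O(\ell^4/n^2)$. Every other walk counted by $\operatorname{tr}J^\ell$ runs around a single cycle of some length $j$ dividing $\ell$. The expected number of those is $O(\sum_{j\mid\ell}q^j)$.

So $\mathbb E\operatorname{tr}J^\ell=O(q^\ell)$, also after conditioning on a simple graph. The last sum in the display has expectation $O(\log\log n)$. Hence $-\log D\le\sqrt{\log n}$ with probability tending to 1. ∎

## 7. Complete Networks

**Theorem 4: the leading constant**

Let $G=K_n$ and $1/K\le w_e\le K$ for a fixed $K$. Then $D=\Theta(1)$ and, uniformly in the weights,

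$$\rho=(\kappa+o(1))\,D^{1/2}\Bigl(\sum_i\mu_i^2\Bigr)^{1/4},\qquad\kappa=\frac{2^{1/4}\,\Gamma(3/4)}{\sqrt\pi}.\tag{18}$$

For equal weights, $\rho\sim e\kappa\,n^{-1/4}=2.23\ldots\,n^{-1/4}$.

**Proof:**

We treat all reversible chains with $P(i,j)=O(1/n)$ for all $i,j$ and $P(i,j)=\Omega(1/n)$ for $i\ne j$. Loops are allowed and count as odd cycles of length one. We define $\rho=2Z_0/Z_{-1}$ for these chains. Lemma 2, (5) and (11) remain valid. We show that (18) holds with one constant for the whole class, and then compute it on a single example.

Any two rows of $P$ share mass $\Omega(1)$, so the $|\lambda_j|$ with $j\ge2$ are bounded away from 1. Also $\mu_i=\Theta(1/n)$, so (12) holds. Since $\operatorname{tr}P$ and $\operatorname{tr}P^2$ are bounded, so is $\log D=-2\sum_{j\ge2}\operatorname{artanh}\lambda_j$. Put $\sigma=(\sum_i\mu_i^2)^{1/2}=\Theta(n^{-1/2})$.

Lemma 2 gives $Z_{-1}=2\prod_{j\ge2}(1+\lambda_j)$ and $-\log Z_0=\sum_{\ell\text{ even}}a_\ell/\ell$. Moreover,

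$$\sum_{\ell\text{ even}}\frac{\operatorname{tr}P^\ell-1}{\ell}=-\frac12\sum_{j\ge2}\log(1-\lambda_j^2).$$

Together these yield

$$\log\frac{\rho}{\sqrt D}=-\sum_{\ell\text{ even}}\frac{1-m_\ell}{\ell}.\tag{19}$$

By (11), $\eta_\ell=O(\ell/n)$ and $m_\ell=O(\ell^2\sigma^2)$. For $\ell>2\tau$, (12) shows that the closed walks with no odd erasure in their first $\ell-\tau$ steps have weight $(1+O(1/n))\Pr(T>\ell-\tau)$, where the probability refers to the stationary walk. Those among them with $o\ge1$ have weight at most $\tau\eta_\ell$. Hence

$$a_\ell\le2\Pr(T>\ell-\tau),\qquad a_\ell=\Pr(T>\ell-\tau)+O(\tau\ell/n).\tag{20}$$

*The tail of $T$.* Let $L=\lceil\sqrt n\rceil$ and consider $2L$ steps after an arbitrary history. Let $p$ be the probability that one of them erases an odd cycle. Call a step *bad* if it lands on one of the first $L$ vertices of the current path. Each step is bad with conditional probability $O(L/n)$. So with probability at least a constant $\delta>0$, no step is bad.

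As long as there is neither a bad step nor an odd erasure, the path has at least $L$ vertices from step $L$ on. Each further step then erases an odd cycle with probability $\Omega(L/n)$. Therefore $p\ge(\delta-p)\,\Omega(L^2/n)$, which gives $p=\Omega(1)$. By (12) and (20),

$$|1-m_\ell|=O\bigl(e^{-\Omega(\ell\sigma)}\bigr)\qquad(\ell\sigma\ge1).\tag{21}$$

*The limit law of $T$.* We adapt the Poisson description of loop erasure (compare [26]) by recording parities. Fix $x>0$. Each coincidence $X_r=X_s$ with $r<s\le x/\sigma$ gives a point $(\sigma r,\sigma s)$, marked with the parity of $s-r$. We claim that these points converge to a Poisson process with intensity $1/2$ for each mark.

Consider $j$ distinct pairs of times, forming a graph with $v$ vertices and $c$ components. There are $O(n^{v/2})$ such choices, and all $j$ coincidences occur with probability $O(n^{c-v})$. The contribution vanishes unless $v=2c$, that is, unless the pairs are disjoint. Disjoint pairs with two times within distance $\tau$ contribute $O(\tau/\sqrt n)$. Every remaining choice has probability $(1+o(1))\sigma^{2j}$ by (12). So the factorial moments converge, which proves the claim.

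When the pairs are disjoint, their order and marks determine which of them gives $T$. Process them by increasing $s$. A pair $(r,s)$ causes an erasure unless $r$ lies inside an earlier pair that caused one. The time $T$ is the end of the first pair that causes an erasure and has an odd mark. Hence $\Pr(\sigma T>x)\to g(x)$ for a continuous function $g$ that does not depend on the chains. By (12) and (20), $1-m_\ell\to g(x)$ whenever $\ell\sigma\to x$.

Now subtract $\mathbf 1\{\ell\sigma\le1\}$ from the numerators in (19). By $m_\ell=O(\ell^2\sigma^2)$, (21) and dominated convergence, the resulting sum tends to

$$\frac12\int_0^\infty\frac{g(x)-\mathbf 1\{x\le1\}}{x}\,dx.$$

The subtracted sum is $\frac12\log(1/\sigma)$ plus an absolute constant plus $o(1)$. Thus $\rho/\sqrt{D\sigma}$ tends to the same constant $\kappa$ along every sequence of chains in the class.

*The constant.* Take $P(i,j)=1/n$ for all $i,j$. Then $D=1$, $\sigma=n^{-1/2}$, and $\rho=Z_0$ is the probability that a uniformly random map has no even cycle. Such a map has $r$ cyclic points with probability $(r/n)\prod_{i<r}(1-i/n)$, and it permutes them uniformly. All cycles of this permutation are odd with probability

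$$[z^r]\sqrt{\frac{1+z}{1-z}}\sim\sqrt{\frac2{\pi r}}.$$

Consequently

$$\kappa=\sqrt{\frac2\pi}\int_0^\infty x^{1/2}e^{-x^2/2}\,dx=\frac{2^{1/4}\,\Gamma(3/4)}{\sqrt\pi}.$$

Finally, $K_n$ with equal weights has $\lambda_j=-1/(n-1)$ for $j\ge2$, so $\sqrt D\to e$. ∎

## 8. Possible Improvements

We have not optimized the logarithmic factors in Theorem 3, and we do not know the leading constant for any family of bounded degree. Theorem 2 gives no rate in $N$. A quantitative version would show how large the flows must be, relative to $n$, for the exponent $1/4$ to appear.

The exponent $1/8$ in Corollary 1 answers a different question, since there the demand is drawn from the whole feasible set. It would be interesting to find distributions of demands that interpolate between the two exponents.

## 9. Conclusion

For generic convex costs, the number of demands whose optimal balanced flow is certified by a vertex potential depends only on the graph and its capacities. For smooth costs and large interior flows, their local density depends on the costs only through the curvatures and is given by (3). On two-sided expanders with comparable weighted degrees it is at most $n^{-1/4+o(1)}$, and this exponent is attained on both sparse and complete graphs. In this regime, a method that must end with vertex potentials as its only certificate succeeds on a vanishing fraction of the demands.
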